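# Rigidity of the Adversarial Computation of Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator trained against an ideal 2-Wasserstein discriminator converges to an optimal transport map. Whether other losses do the same has been examined one loss at a time, and only for the quadratic cost. We treat all smooth losses and costs together, in every dimension $m\ge2$. On a closed Riemannian manifold, suppose that ideal training returns the optimal maps of some smooth nondegenerate cost. We prove that near the diagonal this cost is the squared distance, up to trivial modifications, and that training is 2-Wasserstein training up to a learning rate. On $\mathbb R^m$, for analytic costs and losses with a nondegenerate minimum, the same holds, except that the loss may also involve the mean and the second moment. We also show that $f$-divergences and smooth kernel discrepancies compute optimal maps for no smooth nondegenerate cost, and that no smooth loss computes $W_p$-optimal maps for $1<p\neq2$.

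## 1 Introduction

Many learning problems ask for a map between two distributions, and optimal transport (OT) singles one out. Given probability measures $\mu,\nu$ on a space $M$ and a cost $c$, a *Monge map* is a solution of

$$\min_{T_\#\mu=\nu}\int_M c(x,T(x))\,d\mu(x).\tag{1}$$

A generative adversarial network (GAN) [6] also produces a map from $\mu$ to $\nu$. Its loss sees only the distribution of the output, so it is the training dynamics that choose among the admissible maps. Leygonie et al. [17] identified this choice for one loss. In their model, W2GAN, the discriminator is a Kantorovich potential for the quadratic cost. If the discriminator is optimal and the generator is unrestricted and starts at the identity, then the generator converges to the Monge map. They asked how this analysis extends to other GANs.

One could hope for two kinds of extension. A cheaper loss might produce the same map without solving a transport problem at every step. Or each loss might be optimal for a cost of its own, which would then describe its implicit bias. In the smooth, ideal setting we show that neither happens. The results are as follows.

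- For any smooth nondegenerate cost, if training preserves optimality on an open set of measures, however small, then the discriminator is a multiple of the Kantorovich potential up to a finite-dimensional correction. The cost must also satisfy a Hamilton–Jacobi equation (Propositions 2 and 3).
- On a closed manifold, the squared distance is the only cost that training can compute near the target, and W2GAN is the only model that computes it (Theorem 1).
- On $\mathbb R^m$ we determine the losses that preserve quadratic Monge maps, and show that losses with a nondegenerate minimum compute no other analytic cost (Theorem 2).
- We rule out standard losses for all these costs at once, and the $W_p$ costs for all smooth losses at once. An example shows that rigidity fails for discriminators that do not come from a loss (Section 6).

## 2 Related Work

Ideal GAN training is a Wasserstein gradient flow of the loss. This is developed for the original GAN by Huang and Zhang [11] and for the $W_2$ loss by Huang and Malik [10], and it underlies recent one-step generators [2,7]. Other methods obtain Monge maps by leaving this framework. Dumont et al. [4] constrain the flow to the set of optimal maps, and Zhang et al. [20] fit a time-dependent potential for the $W_p$ cost.

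The closest results are counterexamples for particular flows. Kim and Milman [15] built a transport map from the Fokker–Planck flow, and Tanana [19] showed that it can differ from Brenier's map [1]. Lavenant and Santambrogio [16] showed this for the standard Gaussian target, disproving a conjecture of Khrulkov et al. [13]. Cozzi and Santambrogio [3] did the same for the sliced-Wasserstein flow. Each proof restarts the flow at an intermediate time, deduces that two Hessians commute, and exhibits a measure for which they do not. We borrow the restart argument, and the first part of Proposition 1 is their commutation condition written for a general cost.

That condition does not determine the discriminator. It is the equation for entropies of a symmetric system of conservation laws [12], and in the plane it has an infinite-dimensional space of local solutions. Our new step is to differentiate it with respect to the measure and compare the result with the symmetry of the second derivative of the loss. The tensor $g$ and the connection $\Gamma$ used below are standard in the regularity theory of OT; see Kim and McCann [14].

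## 3 Background

Throughout, $M$ is a connected Riemannian manifold without boundary, of dimension $m\ge2$. Measures are probability measures with smooth positive densities, and the target $\nu$ is fixed.

**Costs and potentials.** The cost $c$ is assumed smooth on an open set $\mathcal D\subset M\times M$, with invertible mixed Hessian $(c_{k\bar j})$ there. Unbarred indices denote derivatives in $x$, barred indices derivatives in $y$, and repeated indices are summed. The inverse matrix is $(c^{\bar jk})$. For each $y$, the equation $c_{kl\bar j}=\Gamma^n_{kl}c_{n\bar j}$ defines a connection $\Gamma$.

A measure $\mu$ is *regular* if two conditions hold:

- Problem (1) has a unique solution $T=T_\mu$, which is a diffeomorphism with graph in $\mathcal D$.
- There is a smooth *potential* $u=u_\mu$ such that $c(\cdot,T(x))-u$ has a nondegenerate local minimum at $x$, for every $x$.

With $c$ evaluated at $(x,T(x))$, we then have

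$$u_k=c_k,\qquad g_{kl}:=c_{kl}-u_{kl}=-c_{k\bar j}\,\partial_lT^{\bar j},\qquad g>0.\tag{2}$$

Define the endomorphism field $A$ by $g=\langle A\,\cdot,\cdot\rangle$. It is self-adjoint for both metrics. For the cost $\frac12|x-y|^2$ on $\mathbb R^m$ we have $T=\mathrm{id}-\nabla u$, $A=DT$ and $\Gamma=0$.

**Perturbing a Monge map.** For small $\psi\in C_c^\infty(M)$, solving $d_xc(x,T^\psi(x))=d(u+\psi)(x)$ near $T$ gives a diffeomorphism $T^\psi$. Let $\mu^\psi$ be the measure that it sends to $\nu$. A dot denotes the derivative at $s=0$ along $\mu^{s\psi}$. From (2),

$$\dot T^{\bar j}=c^{\bar jk}\psi_k,\qquad \dot g_{kl}=\Gamma^n_{kl}\psi_n-\psi_{kl},\qquad \dot\mu=L\psi:=-\partial_k(\mu\,g^{kl}\psi_l).\tag{3}$$

The last identity follows from $\dot\mu=\operatorname{div}(\mu\,DT^{-1}\dot T)$. The operator $L$ is symmetric and elliptic.

We call $\mu$ *exceptional* if $A$ is a constant multiple of $\mathrm{Id}$ on all of $M$. Suppose that $\psi$ has a critical point with non-scalar Hessian. At that point the field $A$ of $\mu^{s\psi}$ equals $A-s\,\mathrm{Hess}\,\psi$. Hence $\mu^{s\psi}$ is non-exceptional for all small $s\ne0$.

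**Open classes.** A set $\mathcal U$ of regular measures is an *open class* if, for each $\mu\in\mathcal U$ and each compact $C\subset M$, every sufficiently $C^\infty$-small $\psi$ supported in $C$ gives a measure $\mu^\psi\in\mathcal U$ with Monge map $T^\psi$. When $M$ is closed, the maps $\psi\mapsto\mu^\psi$ are charts on $\mathcal U$ modelled on $C^\infty(M)/\mathbb R$.

For the quadratic cost on $\mathbb R^m$ we always assume finite second moments, and the measures whose Brenier map is a diffeomorphism form an open class. On a closed manifold, let $c$ be continuous, zero on the diagonal, positive elsewhere, and smooth near the diagonal with positive definite Hessian in $x$. Then the measures $\nu^\psi$ with $\psi$ small in $C^2$ form an open class.

## 4 Ideal Adversarial Training: Model Description

A GAN loss is a supremum over discriminators of expressions affine in $\mu$. By the envelope theorem, the optimal discriminator is the first variation of the loss. We retain only this property.

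**Definition 1.** A *smooth loss* on an open class $\mathcal U$ is a function $F:\mathcal U\to\mathbb R$, together with smooth functions $\phi_\mu$ on $M$ called *discriminators*, such that at every $\mu\in\mathcal U$:

1. Along each family $\mu_s=\mu^{s_1\psi_1+\dots+s_k\psi_k}$, the field $\nabla\phi_{\mu_s}(x)$ is smooth in $(s,x)$, and $\partial_{s_i}F(\mu_s)=\int\phi_{\mu_s}\,\partial_{s_i}\mu_s$.
2. The derivative $\dot\phi=\dot\phi[\psi]$ is continuous in $\psi$. That is, for each compact $C$ there is $N$ with $\sup_C|\nabla\dot\phi[\psi]|\le N\|\psi\|_{C^N}$ for all $\psi$ supported in $C$.

A loss that depends smoothly on the density in the usual sense, such as an $f$-divergence, qualifies for every cost. The W2GAN loss $\mathcal W(\mu)$ is the value of (1) for $c=\frac12\mathrm{dist}^2$. It qualifies for that cost, with $\phi_\mu=u_\mu$.

Training is the continuous-time version of the functional update rule of [17].

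**Definition 2.** A *training trajectory* from $\mu$ is a smooth family of diffeomorphisms $(\Phi_t)_{t\ge0}$ such that

$$\Phi_0=\mathrm{id},\qquad \mu_t:=(\Phi_t)_\#\mu\in\mathcal U,\qquad \partial_t\Phi_t=-\nabla\phi_{\mu_t}\circ\Phi_t .$$

The loss *computes Monge maps* on $\mathcal U$ if every $\mu\in\mathcal U$ has a trajectory and every trajectory from $\mu$ converges pointwise to $T_\mu$.

In that case $r\mapsto\Phi_{t+r}\circ\Phi_t^{-1}$ is a trajectory from $\mu_t$, and therefore

$$T_{\mu_t}=T_\mu\circ\Phi_t^{-1}.\tag{4}$$

Most of our results need only the following consequence of (4), which involves no convergence.

**Definition 3.** The loss *preserves Monge maps* on $\mathcal U$ if, for each $\mu\in\mathcal U$, there is a smooth family of diffeomorphisms $(\Phi_t)_{0\le t<\varepsilon}$, with $\Phi_0=\mathrm{id}$ and initial velocity $-\nabla\phi_\mu$, such that $(\Phi_t)_\#\mu$ is regular with Monge map $T_\mu\circ\Phi_t^{-1}$.

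This also covers discrete updates $\Phi_t=\mathrm{id}-t\nabla\phi_\mu$ with small learning rate $t$.

## 5 Classifying the Losses that Recover a Monge Map

In this section $F$ is a smooth loss on an open class $\mathcal U$. The argument has three stages, and the proofs are in Appendix A.3.

1. We derive a differential equation for the discriminator at a single measure.
2. We vary the measure and obtain an equation for the cost.
3. We use the behaviour of training at the target to solve both equations.

### 5.1 The discriminator at a single measure

Fix $\mu\in\mathcal U$. Put $v=\nabla\phi_\mu$, and let

$$K^n_l=\partial_lv^n+\Gamma^n_{lk}(x,T(x))\,v^k .$$

For the Euclidean quadratic cost, $K$ is the Hessian of $\phi_\mu$. With a star denoting the action on covectors, define two operators from functions to 2-forms:

$$Pf=d(A^*df),\qquad Qf=d(K^*df).$$

**Proposition 1.** *If $F$ preserves Monge maps, then $K$ is self-adjoint for $g$. Moreover, for all $\psi,\psi'\in C_c^\infty(M)$,*

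$$P\dot\phi[\psi]=-Q\psi,\qquad \int\dot\phi[\psi]\,L\psi'=\int\dot\phi[\psi']\,L\psi.\tag{5}$$

The operator $\psi\mapsto\dot\phi[\psi]$ is unknown and may be nonlocal. At high frequency it can be eliminated between the two identities in (5). This gives the central step of the paper.

**Proposition 2.** *If $F$ preserves Monge maps, then for each $\mu\in\mathcal U$ there are constants $a=a(\mu)$ and $\kappa=\kappa(\mu)$ such that*

$$K+aA=\kappa\,\mathrm{Id}\quad\text{on }M.\tag{6}$$

*The constants are unique if $\mu$ is not exceptional. If $\mu$ is exceptional, one can take $a=0$, and we do so.*

### 5.2 A Hamilton–Jacobi equation for the cost

Let $\sigma=(a,w,\kappa)$ consist of two constants and a gradient vector field $w$. Define

$$Z_\sigma(x,y)=\frac a2|\nabla_xc|^2+\langle w(x),\nabla_xc\rangle-\kappa c .$$

This is linear in $\sigma$. The equation $\partial_x\partial_yZ_\sigma=0$ says that $c$ solves a stationary Hamilton–Jacobi equation, up to a function of $x$ and a function of $y$. With $V=w+a\nabla_xc$, differentiation gives

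$$(Z_\sigma)_{l\bar j}=\big(\partial_lV^n+\Gamma^n_{lk}V^k-\kappa\delta^n_l\big)\,c_{n\bar j}.\tag{7}$$

Let $\mathcal S(\mu)$ be the space of triples for which (7) vanishes on the graph of $T_\mu$. Along any curve this is a linear ordinary differential equation for $w$. A triple is thus determined by $a$, $\kappa$ and one value of $w$, so $\dim\mathcal S(\mu)\le m+2$. By (2), equation (6) says exactly that

$$\sigma_\mu:=\big(a(\mu),\ \nabla\phi_\mu-a(\mu)\nabla u_\mu,\ \kappa(\mu)\big)\in\mathcal S(\mu).$$

**Proposition 3.** *Suppose that $F$ preserves Monge maps and $\mu\in\mathcal U$ is not exceptional.*

1. *For every $\psi$, the derivative $\dot\sigma$ lies in $\mathcal S(\mu)$. In particular, $\psi\mapsto\nabla\dot\phi[\psi]-a(\mu)\nabla\psi$ has rank at most $m+2$.*
2. *For every $x$, the function $y\mapsto\partial_x\partial_yZ_{\sigma_\mu}(x,y)$ vanishes to infinite order at $T_\mu(x)$.*

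### 5.3 The classification

Multiplying a cost by a positive constant, or adding $\alpha(x)+\beta(y)$ to it, does not change its Monge maps. The conclusions below allow exactly this freedom.

**Theorem 1.** *Let $M$ be closed and let $\mathcal U$ be a connected open class containing $\nu$. Suppose that $\nabla\phi_\nu=0$ and that $F$ computes Monge maps on $\mathcal U$. Then there are $\kappa>0$ and smooth functions $\alpha,\beta$ such that, on a neighbourhood $\mathcal N$ of the diagonal,*

$$c(x,y)=\frac\kappa2\,\mathrm{dist}(x,y)^2+\alpha(x)+\beta(y).\tag{8}$$

*Moreover $\nabla\phi_\mu=a(\mu)\nabla(u_\mu-\alpha)$ for every $\mu\in\mathcal U$. In particular, whenever the graph of $T_\mu$ lies in $\mathcal N$,*

$$-\nabla\phi_\mu(x)=\kappa\,a(\mu)\,\exp_x^{-1}T_\mu(x).$$

The last formula is the W2GAN update multiplied by a scalar learning rate. Euclidean space has slightly more freedom, because translations and dilations are generated by gradient fields.

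**Theorem 2.** *Let $M=\mathbb R^m$.*

1. *Let $c=\frac12|x-y|^2$. If $F$ preserves Monge maps, then for each $\mu\in\mathcal U$ there are $a,b\in\mathbb R$ and $\gamma\in\mathbb R^m$ with*
$$\nabla\phi_\mu(x)=a\,(x-T_\mu(x))+bx+\gamma.\tag{9}$$
*The converse holds if $DT_\mu$ is bounded for each $\mu\in\mathcal U$.*
2. *Let $c$ be real-analytic on $\mathbb R^m\times\mathbb R^m$. Suppose that $\nu\in\mathcal U$, that $\nabla\phi_\nu=0$, and that $\frac{d^2}{ds^2}F(\nu^{s\psi})|_{s=0}>0$ for all nonzero $\psi\in C_c^\infty$. If $F$ computes Monge maps on $\mathcal U$, then (8) holds on all of $\mathbb R^m\times\mathbb R^m$, and so does (9) for every $\mu\in\mathcal U$.*

Equation (9) says that the differential of $F$ is a linear combination of the differentials of $\mathcal W(\mu)$, $\int|x|^2d\mu$ and $\int x\,d\mu$. Whenever $a\ne0$, a single discriminator already contains the Monge map, up to $m+2$ numbers.

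## 6 Examples

### 6.1 Losses and costs that are ruled out

**Corollary 1.** *For every cost as in Section 3, each of the following losses fails to preserve Monge maps on every nonempty open class on which it is finite:*

1. *$F(\mu)=\int f(d\mu/d\nu)\,d\nu$, with $f$ smooth and $f''>0$.*
2. *$F(\mu)=\frac12\iint k\,d(\mu-\nu)\,d(\mu-\nu)$, where the symmetric kernel $k$ is smooth, bounded with all its derivatives, and strictly positive definite on signed measures.*

The first case includes the original GAN and the Fokker–Planck flow. The second includes the Gaussian maximum mean discrepancy.

**Corollary 2.** *Let $c=|x-y|^p/p$ on $\mathbb R^m$, with $1<p\ne2$ and $\mathcal D=\{x\ne y\}$. If a smooth loss preserves Monge maps on an open class, then $\nabla\phi_\mu=0$ throughout that class.*

In particular, replacing $W_2$ by $W_p$ in W2GAN does not compute $W_p$-optimal maps.

### 6.2 Sharpness

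**The dimension.** On the line every flow is increasing. So every convergent training yields the Monge map for every strictly convex function of $x-y$, and $m\ge2$ is needed.

**The extra terms in (9).** Let $F=\mathcal W+\frac\lambda2|\delta|^2$, where $\lambda>0$ and $\delta=\int x\,d(\mu-\nu)$. With $\delta$ evaluated at the initial measure, a trajectory is given by

$$\Phi_t\circ T_\mu^{-1}=\mathrm{id}+e^{-t}(T_\mu^{-1}-\mathrm{id}-\delta)+e^{-(1+\lambda)t}\delta .$$

These maps are gradients of convex functions, and $\Phi_t\to T_\mu$. If $\delta\neq0$ and $T_\mu$ is not a translation, the generator reaches the Monge map without following the $W_2$-geodesic.

**The discriminator must come from a loss.** On the sphere $S^m$, take the cost $c=-\log\langle x,y\rangle$ of [18], equal to $+\infty$ when $\langle x,y\rangle\le0$. Consider a smooth, positively curved convex body around the origin, with radial function $\rho$ and support function $H$. Then $\rho(x)\langle x,y\rangle\le H(y)$, with equality exactly when $y$ is the outer normal at $\rho(x)x$. Hence this normal map is a Monge map, with potential $u=\log\rho$.

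The functions $H_t=(H^2+t)^{1/2}$ are support functions of bodies of the same kind [5]. If $X_0$ is the initial boundary point with normal $y$, the corresponding point at time $t$ is $(H(y)X_0+ty)/H_t(y)$. Its direction $x_t$ tends to $y$ and satisfies

$$\partial_t x_t=\frac{y-\langle x_t,y\rangle x_t}{\rho_t(x_t)H_t(y)}=-e^{-2u_t}\nabla u_t(x_t).$$

So the discriminators $\phi_\mu=-\frac12e^{-2u_\mu}$ compute the Monge maps of a cost that is not of the form (8). Normalizing $u_\mu$ to have mean zero only changes the clock. Theorem 1 is therefore false for discriminators that are not first variations.

## 7 Conclusion

The convergence of W2GAN to a Monge map essentially characterizes it. Among smooth models trained by the ideal gradient rule, the metric used to take the gradient determines the cost. The cost in turn determines the update, up to a learning rate and, in Euclidean space, a translation and a dilation. Computing Monge maps exactly with another smooth loss requires changing the update rule.

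## A Appendix

### A.1 Remaining questions

- The $W_1$ loss is not smooth in general, and the cost $|x-y|$ is degenerate. Our results do not cover them.
- Our results concern exact optimality. They do not say how close to optimal another loss can come, as WGAN-LP appears to in the experiments of [17].
- We do not know whether analyticity and the condition on the second variation can be removed from Theorem 2(2). Neither is needed on closed manifolds.

### A.2 Tools

We use the calculus of classical, properly supported pseudodifferential operators on a coordinate ball [9, §§18.1, 18.5]. Transposes are taken with respect to $dx$. Write $\zeta=\chi(x)e^{i\tau\xi\cdot x}$, where $\chi$ is a real test function, $\xi\ne0$ and $\tau\to\infty$.

- **(T1)** If $D$ has order $r$ and principal symbol $\mathsf d$, then $\int(D\zeta)\bar\zeta=\tau^r\int\mathsf d(x,\xi)\chi^2+O(\tau^{r-1})$. If $D$ is smoothing in a conic neighbourhood of $\operatorname{supp}\chi\times\{\xi\}$, then $D\zeta$ and $D^t\bar\zeta$ are uniformly $O(\tau^{-\infty})$.
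- **(T2)** An elliptic operator is invertible modulo smoothing operators. An operator whose principal symbol is nonzero at $(x,\xi)$ is invertible modulo operators that are smoothing near $(x,\xi)$.
- **(T3)** Weyl symbols compose as $\mathsf a\mathsf b+\frac1{2i}\{\mathsf a,\mathsf b\}$, up to terms two orders below $\mathsf a\mathsf b$. Here $\{\mathsf a,\mathsf b\}=\partial_\xi\mathsf a\cdot\partial_x\mathsf b-\partial_x\mathsf a\cdot\partial_\xi\mathsf b$. Transposing a real operator conjugates its Weyl symbol.

We also use parametric transversality [8, Ch. 3]. If a smooth family of sections of a vector bundle of rank $r$ is jointly transverse to the zero section, then the zero set of almost every member is a closed submanifold of codimension $r$.

**Lemma 1.** *Let $D$ be a linear differential operator of order at most $r$, with $r\ge1$ and smooth coefficients, on a ball $B$. If $\|D\psi\|_{C^0}\le C\|\psi\|_{C^{r-1}}$ on a subspace of finite codimension in $C_c^\infty(B)$, then the order-$r$ symbol of $D$ vanishes.*

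*Proof.* Suppose the symbol is nonzero at $(x_0,\xi)$, and let $N$ be the codimension. Take $N+1$ functions $\chi_i\cos(\tau\xi\cdot x)$, with fixed nonzero $\chi_i$ having disjoint supports near $x_0$. Some linear combination, whose largest coefficient has modulus 1, lies in the subspace. For it the left side is at least a positive multiple of $\tau^r$, while the right side is $O(\tau^{r-1})$. ∎

**Lemma 2.** *Suppose that $\nu$ is regular with $T_\nu=\mathrm{id}$, and that $\sigma=(1,-\nabla u_\nu,\kappa)$ satisfies $\partial_x\partial_yZ_\sigma=0$ near the diagonal. Then $\kappa>0$, and (8) holds near the diagonal with $\alpha=u_\nu$.*

*Proof.* Put $\tilde c(x,y)=c(x,y)-u_\nu(x)-c(y,y)+u_\nu(y)$. On the diagonal, $\tilde c$ and $d_x\tilde c$ vanish, hence so does $d_y\tilde c$. The Hessian in $x$ there is $g>0$.

The function $W=\frac12|\nabla_x\tilde c|^2-\kappa\tilde c$ differs from $Z_\sigma$ by a function of $x$ plus a function of $y$. On a small product $B\times B$ it is therefore itself such a sum. Since $W$ and $dW$ vanish on the diagonal, $W=0$ on $B\times B$. The second-order terms give $A^2=\kappa A$, so $\kappa>0$.

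Thus $f=(2\tilde c(\cdot,y)/\kappa)^{1/2}$ is positive and has unit gradient on a punctured ball about $y$, whose radius is locally uniform in $y$. Integrating along a minimizing geodesic gives $f\le\mathrm{dist}(\cdot,y)$. For $x$ in the ball of half the radius, the gradient descent curve of $f$ from $x$ has length $f(x)$, stays in the ball and ends at $y$. This gives the reverse inequality. ∎

### A.3 Proofs of the statements in the main text

#### Proof of Proposition 1

Let $T_t=T\circ\Phi_t^{-1}$ as in Definition 3. The 1-forms $c_k(x,T_t(x))\,dx^k$ are exact, and $\partial_tT_t|_{t=0}=DT\,v$. Differentiating in $t$ and using (2) shows that

$$\omega:=g(v,\cdot)=A^*d\phi_\mu\quad\text{is closed.}$$

By (2), $\partial_jg_{lk}=c_{lkj}-u_{lkj}-\Gamma^n_{lk}g_{nj}$. Therefore

$$0=\partial_j\omega_l-\partial_l\omega_j=g_{ln}K^n_j-g_{jn}K^n_l ,$$

which is the self-adjointness of $K$.

The form $\omega$ is closed for every $\mu^{s\psi}$, so $\dot\omega$ is closed. By (3),

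$$\dot\omega_l=(A^*d\dot\phi)_l+v^k(\Gamma^n_{kl}\psi_n-\psi_{kl})=(A^*d\dot\phi)_l+K^n_l\psi_n-\partial_l(v^k\psi_k).$$

Applying $d$ gives the first identity in (5). Finally, along $\mu^{s\psi+s'\psi'}$ we have at the origin

$$\partial_s\partial_{s'}F=\int\dot\phi[\psi]\,L\psi'+\int\phi_\mu\,\partial_s\partial_{s'}\mu .$$

Equality of mixed partial derivatives gives the second identity. ∎

#### Proof of Proposition 2

Call a point *umbilic* if $A$ is scalar there. In Steps 1–4 we work in a coordinate ball without umbilics. We extend (5) bilinearly to complex functions. If $\psi$ and $e$ are supported in a fixed compact sub-ball and $\int e=0$, then Definition 1 gives

$$\Big|\int\dot\phi[\psi]\,e\Big|\le C\|\psi\|_{C^N}\|e\|_{C^0}.\tag{10}$$

**Step 1: eliminating the discriminator.** Let $P_I,Q_I$ be the scalar components of $P,Q$, indexed by pairs $I$. The principal symbols of $P$, $Q$ and $L$ are

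$$\mathsf p=-\xi\wedge A^*\xi,\qquad \mathsf q=-\xi\wedge K^*\xi,\qquad \ell=\mu\,g^{kl}\xi_k\xi_l .$$

Since $A$ is not scalar, $\mathsf p(x,\cdot)\not\equiv0$. By (T2), $L$ has a real symmetric inverse $E$ modulo smoothing operators.

Take $\psi=EP_J^t\zeta$ and $\psi'=EP_I^t\bar\zeta$. Their supports lie in a fixed compact set, and their $C^N$ norms grow polynomially in $\tau$. We have $L\psi'=P_I^t\bar\zeta+e$ with $e=O(\tau^{-\infty})$. Also $\int e=0$, because $L$ and $P_I$ annihilate constants. By (10) and the first identity in (5),

$$\int\dot\phi[\psi]\,L\psi'=-\int(Q_IEP_J^t\zeta)\,\bar\zeta+O(\tau^{-\infty}).$$

In the same way,

$$\int\dot\phi[\psi']\,L\psi=-\int(P_IEQ_J^t\zeta)\,\bar\zeta+O(\tau^{-\infty}).$$

The left sides are equal by (5). Applying (T1) order by order, every homogeneous term vanishes in the symbol of

$$S_{IJ}=Q_IEP_J^t-P_IEQ_J^t .$$

At order two this says $\mathsf q_I\mathsf p_J=\mathsf p_I\mathsf q_J$. In other words,

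$$\mathsf q(x,\xi)\text{ is a multiple of }\mathsf p(x,\xi)\text{ wherever }\mathsf p(x,\xi)\ne0.\tag{11}$$

Now take $I=J$ and drop the index. Up to order zero, the Weyl symbols of $P$ and $Q$ are $\mathsf p+i\mathsf p'$ and $\mathsf q+i\mathsf q'$, with $\mathsf p',\mathsf q'$ real and linear in $\xi$. Up to order $-4$, the Weyl symbol of $E$ is $1/\ell$. By (T3), the order-one symbol of $S_{II}$ is

$$\frac i\ell\Big(2(\mathsf q'\mathsf p-\mathsf q\mathsf p')-\{\mathsf q,\mathsf p\}+\frac{\mathsf p\{\mathsf q,\ell\}-\mathsf q\{\mathsf p,\ell\}}{\ell}\Big).$$

Since it vanishes, at every $x$

$$\ell\ \text{ divides }\ \mathsf p_I\{\mathsf q_I,\ell\}-\mathsf q_I\{\mathsf p_I,\ell\}\ \text{ in }\mathbb R[\xi].\tag{12}$$

**Step 2: for $m\ge3$, $K$ lies pointwise in the span of $\mathrm{Id}$ and $A$.** At a given point, choose a $g$-orthonormal basis in which $A=\operatorname{diag}(\lambda_i)$, with dual basis $e^i$. The matrix of $K$ is symmetric by Proposition 1.

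Suppose $\lambda_i\ne\lambda_k$. Applying (11) to $\xi=e^i+te^k$ for all $t\ne0$ shows that $K^*$ preserves the plane spanned by $e^i$ and $e^k$.

Given $i\ne j$, there is $k\notin\{i,j\}$ such that $\lambda_k$ differs from $\lambda_i$ or from $\lambda_j$, because $A$ is not scalar. Hence $K_{ij}=0$, and $K$ is diagonal. Finally, (11) at $\xi=\sum e^i$ gives a number $a$ with $K_{jj}-K_{ii}=-a(\lambda_j-\lambda_i)$ for all $i,j$. So $K+aA$ is scalar.

**Step 3: the same conclusion for $m=2$.** Here (11) is empty, and we use (12). Take isothermal coordinates for $g$. Then $A$ and $K$ are symmetric matrices, and $\ell=\varrho(x)|\xi|^2$ with $\varrho>0$. At the complex covector $\xi_0=(1,i)$ we have $\ell=0$, $\partial_x\ell=0$ and $\partial_\xi\ell=2\varrho\,\xi_0$. Evaluating (12) at $\xi_0$ shows that $\partial_1+i\partial_2$ annihilates

$$f=\frac{\mathsf q(x,\xi_0)}{\mathsf p(x,\xi_0)}=\frac{2K_{12}+i(K_{22}-K_{11})}{2A_{12}+i(A_{22}-A_{11})}.$$

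So $f$ is holomorphic, and $\operatorname{Im}f$ is harmonic for $g$.

Rotating the frame at a point does not change $f$. In an oriented $g$-orthonormal eigenbasis $e_1,e_2$ of $A$, we get $\operatorname{Im}f=2K_{12}/(\lambda_1-\lambda_2)$. Define $\vartheta$ by

$$\langle KX,Y\rangle-\langle X,KY\rangle=\vartheta\,\mathrm{vol}(X,Y),$$

using the metric and area form of $M$. Since $\langle e_i,e_j\rangle=\delta_{ij}/\lambda_i$, we find $K_{12}=\vartheta\sqrt{\lambda_1\lambda_2}/(\lambda_1-\lambda_2)$. Therefore

$$\Delta_g\big(\vartheta\,\Theta(A)\big)=0,\qquad \Theta(A):=\frac{\sqrt{\lambda_1\lambda_2}}{(\lambda_1-\lambda_2)^2}.\tag{13}$$

It remains to show that $\vartheta=0$. The Riemannian Hessian of $\phi_\mu$ is self-adjoint, and $K$ differs from it by a term of order zero in $v$. So $\vartheta$ is a linear function of $d\phi_\mu(x)$, with coefficients depending smoothly on $(x,T(x))$ only.

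Identity (13) holds away from umbilics for every measure in $\mathcal U$, so we may differentiate it along $\mu^{s\psi}$. By (3), the result has the form

$$D_4\psi=D_3\dot\phi[\psi].$$

Here $D_3$ and $D_4$ are differential operators of orders at most 3 and 4, and $D_3$ annihilates constants. The only term of order four is $\Delta_g(\vartheta\,d\Theta_A[\dot A])$. Hence the order-four symbol of $D_4$ is

$$-\vartheta\,|\xi|_g^2\;d\Theta_A[\xi^\sharp\otimes\xi],\tag{14}$$

where $\sharp$ refers to the metric of $M$.

Fix $(x_0,\xi)$ with $\mathsf p(x_0,\xi)\ne0$. By (T2), $D_3=YP+R$, where $Y$ has order one and $R$ is smoothing near $(x_0,\xi)$. The operator $R$ annihilates constants, since $D_3$ and $P$ do. Take $\psi=\zeta$ with $\chi$ supported near $x_0$. By (5), (10) and (T1),

$$\int\big((D_4+YQ)\zeta\big)\,\bar\zeta=\int\dot\phi[\zeta]\;R^t\bar\zeta=O(\tau^{-\infty}).$$

As $YQ$ has order three, (14) vanishes at $(x_0,\xi)$. By density it vanishes for all $\xi$.

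The endomorphisms $\xi^\sharp\otimes\xi$ span the self-adjoint ones, and $d\Theta_A[A]=-\Theta(A)\ne0$ by homogeneity. So $\vartheta(x_0)=0$. Then $K_{12}=0$ in the eigenbasis of $A$, and $K$ lies in the span of $\mathrm{Id}$ and $A$.

**Step 4: the coefficients are locally constant.** We now have $K=\kappa(x)\mathrm{Id}-a(x)A$, with smooth $a$ and $\kappa$. Thus $\mathsf q=-a\mathsf p$, and (12) says that $\ell$ divides $\mathsf p_I^2\{a,\ell\}$.

A positive definite quadratic form in $m\ge2$ variables is irreducible over $\mathbb R$. It does not divide a nonzero $\mathsf p_I$, because $\mathsf p_I$ is quadratic and vanishes at the eigenvectors of $A^*$. So $\ell$ divides the linear form $\{a,\ell\}$, which must then vanish. Hence $da=0$.

It follows that $Q=-aP+d\kappa\wedge d$. With $\mathsf r=d\kappa\wedge\xi$, the order-one symbol of $S_{IJ}$ is $i(\mathsf r_I\mathsf p_J+\mathsf p_I\mathsf r_J)/\ell$. Its vanishing for all $I,J$ forces $\mathsf r=0$ wherever $\mathsf p\ne0$. Hence $d\kappa=0$.

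**Step 5: crossing the umbilics.** Suppose that $\mu$ is not exceptional. Let $\Omega$ be a relatively compact connected open set, large enough that $\mathrm{Id}$ and $A$ are linearly independent over the constants on $\Omega$. Choose $\psi_1,\dots,\psi_k\in C_c^\infty(M)$ whose 2-jets span at every point of $\overline\Omega$, and consider $\mu_s=\mu^{\sum s_i\psi_i}$.

The trace-free part of $A_s$ is a section of a bundle of rank $m(m+1)/2-1\ge2$. By (3), its derivative in $s$ is onto each fibre over $\overline\Omega$ when $s$ is small. So for almost every small $s$, the umbilics of $\mu_s$ in $\Omega$ form a closed submanifold of codimension at least two. Its complement is connected and dense.

By Steps 1–4, equation (6) holds for these $\mu_s$ on all of $\Omega$, with constant coefficients. Linear independence lets us pass to the limit $s\to0$. It also makes the constants unique, so we may exhaust $M$ by such sets $\Omega$.

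If $\mu$ is exceptional, then $P=0$, and (5) gives $Q=0$. The principal symbol shows that $K=\kappa(x)\mathrm{Id}$. Then $d\kappa\wedge d\psi=0$ for all $\psi$, so $\kappa$ is constant. ∎

#### Proof of Proposition 3

Since $\mathrm{Id}$ and $A$ are linearly independent, Cramer's rule applied to (6) shows that $\sigma_\mu$ is smooth along the families of Definition 1. So $\dot\sigma=(\dot a,\dot w,\dot\kappa)$ exists and is linear in $\psi$. Write $Z=Z_{\sigma_\mu}$. Differentiating the relation $\sigma_\mu\in\mathcal S(\mu)$ gives, on the graph of $T$,

$$(Z_{\dot\sigma})_{l\bar j}=-Z_{l\bar j\bar i}\,c^{\bar ik}\psi_k.\tag{15}$$

Put $C^{nk}_l=Z_{l\bar j\bar i}\,c^{\bar jn}c^{\bar ik}$, which is symmetric in $n$ and $k$. We claim that it vanishes.

Work in a small coordinate ball $B$ with centre $x_0$. Restrict to those $\psi\in C_c^\infty(B)$ for which $\dot a=\dot\kappa=0$ and $\dot w(x_0)=0$. They form a subspace of finite codimension. For them, (7) and (15) give

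$$\partial_l\dot w^n+\Gamma^n_{lk}\dot w^k=-C^{nk}_l\psi_k .$$

Grönwall's inequality along rays from $x_0$, followed by the equation itself, gives $\|\dot w\|_{C^1(B)}\lesssim\|\psi\|_{C^1}$. The identity $\partial_j\partial_l\dot w=\partial_l\partial_j\dot w$ then yields

$$\big\|C^{nk}_l\psi_{kj}-C^{nk}_j\psi_{kl}\big\|_{C^0}\lesssim\|\psi\|_{C^1}.$$

By Lemma 1, $C^{nk}_l\xi_k\xi_j=C^{nk}_j\xi_k\xi_l$ for all $\xi$. For fixed $n$, every $\xi$ is thus an eigenvector of the matrix $(C^{nk}_l)$, so $C^{nk}_l=e^n\delta^k_l$ for some numbers $e^n$. Symmetry gives $e^n\delta^k_l=e^k\delta^n_l$. Taking $k=l\ne n$ shows that $e^n=0$, which proves the claim.

The right side of (15) is therefore zero, so $\dot\sigma\in\mathcal S(\mu)$. Since $\nabla\dot\phi-a\nabla\psi=\dot w+\dot a\nabla u$, part 1 follows.

For part 2, suppose that $\partial_x\partial_y^rZ_{\sigma_\mu}$ vanishes on the graph for every non-exceptional $\mu\in\mathcal U$. This is true for $r=1$. Differentiating along $\mu^{s\psi}$ gives, on the graph,

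$$\big(\partial_x\partial_y^r\partial_{\bar i}Z\big)\,c^{\bar ik}\psi_k=-\partial_x\partial_y^rZ_{\dot\sigma}.$$

By part 1, the right side vanishes for $\psi$ in a subspace of finite codimension. Lemma 1, applied to the first-order operator on the left, gives the statement for $r+1$. ∎

#### Proof of Theorem 1

**Step 1: an element of $\mathcal S(\mu)$ with $a=0$ is zero.** Let $(0,\nabla\eta,\kappa)\in\mathcal S(\mu)$. At a critical point of $\eta$, (7) gives $\mathrm{Hess}\,\eta=\kappa\,\mathrm{Id}$. Evaluating at a maximum and at a minimum shows that $\kappa=0$. Then $\nabla\eta$ solves a homogeneous linear differential equation along every curve and vanishes at a point. So it vanishes everywhere.

**Step 2: the space $\mathcal S(\mu)$ does not depend on $\mu$.** If $\nabla\phi_\mu=0$, then $\Phi_t=\mathrm{id}$ is a trajectory, so $T_\mu=\mathrm{id}$ and $\mu=\nu$. In particular $T_\nu=\mathrm{id}$, and $\sigma_\mu\ne0$ for $\mu\ne\nu$.

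By Step 1, every $\mu\ne\nu$ has $a(\mu)\ne0$. It is therefore non-exceptional, and $\mathcal S(\mu)=\mathbb R\sigma_\mu$. By Proposition 3(1), $\sigma_\mu/a(\mu)$ has zero derivative in every direction. The set $\mathcal U\setminus\{\nu\}$ is connected, so this quotient is a fixed triple $\sigma=(1,w,\kappa)$. Setting $a(\nu)=0$, we obtain

$$\nabla\phi_\mu=a(\mu)\,(\nabla u_\mu+w)\qquad\text{for all }\mu\in\mathcal U.\tag{16}$$

The graphs of the maps $T_\mu$ with $\mu\ne\nu$ cover a neighbourhood of the diagonal. Hence $\partial_x\partial_yZ_\sigma=0$ there.

**Step 3: $w=-\nabla u_\nu$.** Suppose instead that $(\nabla u_\nu+w)(y)\ne0$ at some point $y$. By (16) and Step 2, the field $\nabla u_\mu+w$ is then not identically zero for any $\mu\in\mathcal U$. Along a trajectory, both $\nabla\phi_{\mu_t}$ and, by (2) and (4), $\nabla u_{\mu_t}$ are continuous in $t$. So $a(\mu_t)$ is continuous.

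Let $X=\nabla_xc(\cdot,y)+w$, so that $X(y)\ne0$. For any $\mu\in\mathcal U$, consider the particle $x_t=\Phi_t(T_\mu^{-1}(y))$. By (4) and (16),

$$\partial_tx_t=-a(\mu_t)\,X(x_t),\qquad x_t\to y .$$

The particle stays on one orbit of $X$. In a flow box around $y$, its transversal coordinates are eventually constant and converge to those of $y$. So this orbit is the one through $y$.

Thus all the points $T_\mu^{-1}(y)$, for $\mu\in\mathcal U$, lie on a single smooth curve, which has measure zero. But by (3) they fill a neighbourhood of $y$. This is a contradiction.

Lemma 2 now gives (8) with $\alpha=u_\nu$, and (16) gives the formula for $\nabla\phi_\mu$. The last assertion follows from (2) and $\nabla_x\frac12\mathrm{dist}(x,y)^2=-\exp_x^{-1}y$. ∎

#### Proof of Theorem 2

**Part 1.** Here $K=D^2\phi_\mu$ and $A=\mathrm{Id}-D^2u_\mu$. Equation (6) becomes $D^2(\phi_\mu-au_\mu)=(\kappa-a)\mathrm{Id}$, which integrates to (9).

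Conversely, assume (9) and put $\Phi_t=\mathrm{id}-t\nabla\phi_\mu$. Then

$$\Phi_t\circ T_\mu^{-1}=(1-ta-tb)\,T_\mu^{-1}+ta\,\mathrm{id}-t\gamma .$$

If $DT_\mu$ is bounded, this is the gradient of a smooth uniformly convex function for small $t$. It is therefore a diffeomorphism. Its inverse is also the gradient of a convex function, and so is the unique Monge map by Brenier's theorem [1].

**Part 2.** The constant trajectory shows that $T_\nu=\mathrm{id}$. Let $\mathcal S$ be the space of triples with $\partial_x\partial_yZ_\sigma=0$ on all of $\mathbb R^m\times\mathbb R^m$. It is contained in $\mathcal S(\nu)$, so it is finite-dimensional. By Proposition 3(2) and analyticity in $y$, it contains $\sigma_\mu$ for every non-exceptional $\mu\in\mathcal U$. Let

$$\mathcal E=\{w+a\nabla u_\nu:(a,w,\kappa)\in\mathcal S\}.$$

At $\nu$ the second variation of $F$ equals $\int\dot\phi[\psi]\,L\psi$. By hypothesis, $\psi\mapsto\nabla\dot\phi[\psi]$ is therefore injective. Consider the span of infinitely many test functions with disjoint supports, each having a critical point with non-scalar Hessian. Since $\mathcal E$ is finite-dimensional, this span contains a $\psi$ with $\nabla\psi\notin\mathcal E$ and $\nabla\dot\phi[\psi]\notin\mathcal E$.

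For small $s\ne0$ the measure $\nu^{s\psi}$ is non-exceptional. Write its triple as $(a_s,w_s,\kappa_s)\in\mathcal S$. Then

$$\nabla\phi_{\nu^{s\psi}}=e_s+s\,a_s\nabla\psi,\qquad e_s:=w_s+a_s\nabla u_\nu\in\mathcal E .$$

Divide by $s$ and let $s\to0$. The left side converges pointwise to $\nabla\dot\phi[\psi]$. The right side lies in the finite-dimensional space $\mathcal E\oplus\mathbb R\nabla\psi$, so $e_s/s$ and $a_s$ converge separately. The limit $a_0$ of $a_s$ is nonzero, because $\nabla\dot\phi[\psi]\notin\mathcal E$.

Thus $(a_s,e_s)\to(a_0,0)$. The image of $\mathcal S$ under $(a,w,\kappa)\mapsto(a,w+a\nabla u_\nu)$ is a finite-dimensional space, so it contains this limit. After scaling, $\mathcal S$ contains a triple $(1,-\nabla u_\nu,\kappa)$.

Lemma 2 gives $c_{k\bar j}=-\kappa\delta_{kj}$ near the diagonal, with $\kappa>0$. By analyticity this holds everywhere, which is (8). For such a cost $\Gamma=0$ and $A=\kappa\,DT_\mu$, so (6) again integrates to (9). ∎

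#### Proof of Corollary 1

Suppose that the loss preserves Monge maps on a nonempty open class, and pick a non-exceptional $\mu$ in it. Fix a small ball $B$. By Proposition 3(1), $\nabla\dot\phi[\psi]=a\nabla\psi$ for all $\psi$ in a subspace of finite codimension of $C_c^\infty(B)$.

For an $f$-divergence, $\dot\phi=f''(\mu/\nu)\,L\psi/\nu$. So $\psi\mapsto\nabla\dot\phi-a\nabla\psi$ is a third-order operator with nonzero principal symbol. This contradicts Lemma 1.

For a kernel loss, $\dot\phi(x)=\int k(x,\cdot)\,L\psi$. Integrating by parts gives $\|\nabla\dot\phi\|_{C^0(B)}\lesssim\|\psi\|_{C^0}$, so $a=0$ by Lemma 1. Then $\dot\phi[\psi]$ is constant for some nonzero $\psi\in C_c^\infty(B)$, and $\iint k\,L\psi\,L\psi=0$. Strict positive definiteness gives $L\psi=0$. But $\int\psi\,L\psi=\int|d\psi|_g^2\,d\mu>0$, a contradiction. ∎

#### Proof of Corollary 2

Let $\mu$ be non-exceptional, with $\sigma_\mu=(a,w,\kappa)$, and fix $x$. Put $z=x-y$ and $h(z)=|z|^p/p$. The set $\{z\ne0\}$ is connected, so Proposition 3(2) and analyticity give

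$$\big(\partial_lw^n(x)-\kappa\delta^n_l\big)h_{nj}(z)+w^n(x)\,h_{nlj}(z)+\frac a2\,\partial_l\partial_j|z|^{2p-2}=0\qquad\text{for all }z\ne0 .$$

The three terms are homogeneous in $z$ of the distinct degrees $p-2$, $p-3$ and $2p-4$. So each vanishes. The third gives $a=0$.

If $w(x)\ne0$, evaluate the second term at $z=w(x)$. Euler's identity gives $(p-2)D^2h(w(x))=0$, which is false. Hence $w=0$, and $\nabla\phi_\mu=w+a\nabla u_\mu=0$.

An exceptional measure is a limit of non-exceptional ones along a family $\mu^{s\psi}$, so the conclusion extends to it by continuity. ∎
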